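# The critical exponent for compact paraconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<\beta<\gamma\le 2$. We ask when $\gamma$-paraconvexity on bounded sets implies compact $\beta$-paraconvexity on bounded sets, for multifunctions between Banach spaces which have nonempty compact values and are bounded on bounded sets. The implication holds for all such multifunctions exactly when one of the spaces is finite-dimensional. For single-valued maps the answer can depend on $\gamma$. The exponents for which it is positive form a final interval of $]1,2]$, and every final interval occurs with domain $c_0$ and a suitable separable range space. For these spaces the same interval governs the existence of compact (not necessarily continuous) selections. Such selections exist for every $\gamma$ when the domain is $c_0$ and the range has the Radon–Nikodým property.

2020 *Mathematics Subject Classification*: Primary 49J53; Secondary 46B20, 46G05, 54C65.

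*Key words and phrases*: $\gamma$-paraconvex multifunction, compactly $\gamma$-paraconvex multifunction, compact selection, smooth maps on $c_0$.

**1. Introduction.** Paraconvex multifunctions were introduced by Rolewicz [13] and have been studied, among others, by Jourani [9], Mokhtar-Kharroubi [10] and Ngai, Tron, Vu and Théra [12]. In their work on Pareto minimality, Amahroq and Taa [1] singled out the *compactly* $\gamma$-paraconvex multifunctions, whose defect of convexity is measured by a compact set instead of a ball. It is natural to ask when this compactness is automatic. If the range is infinite-dimensional, some of the exponent must be given up (Remark 2.1). The question is therefore whether $\gamma$-paraconvexity implies compact $\beta$-paraconvexity, on bounded sets, for $1<\beta<\gamma$.

For single-valued maps this turns out to be a question about compactness of smooth maps. Hájek [7] proved that $C^2$ functions on $c_0$ have locally compact derivatives. Deville and Hájek [5] proved that a map from the unit ball of $c_0$ into $Y$ with uniformly continuous derivative has relatively compact range unless $\ell_1$ is complemented in $Y^*$. Further results are in Choi, Hájek and Lee [4] and in [8, Chapter 6]. These criteria concern single-valued maps and do not distinguish between moduli of continuity of the derivative. We know of no earlier pair of spaces for which the answer depends on the Hölder exponent.

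In this paper we determine all the ways in which it can depend on the exponent. We take $1<\gamma\le2$, and our multifunctions have nonempty compact values and are bounded on bounded sets. For general multifunctions the answer is negative as soon as both spaces are infinite-dimensional. For maps, the exponents giving a positive answer form a final interval of $]1,2]$ (Section 2). Our main result, Theorem 4.1, shows that **every final interval, with or without its left endpoint, occurs for $X=c_0$ and a separable $Y$**. Its positive half is a result on multifunctions, Theorem 3.1. There we show that a $\gamma$-paraconvex multifunction on $c_0$ has a compact selection if the range satisfies a logarithmic lower estimate depending on $\gamma$, or has the Radon–Nikodým property.

The use of walks with small steps in $c_0$ goes back to Wells [15] and Hájek [7], and Lemma 3.3 is a quantitative, set-valued form of the key lemma of [7]. The spaces of Section 4 are spanned by evaluation functionals, as in Arens and Eells [2], and their lower estimates are in the spirit of Schlumprecht [14]. We also use the standard log-sum-exp smoothing of the maximum (see [11]).

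**2. Preliminaries.** Let $X$ and $Y$ be real Banach spaces with closed unit balls $B_X$ and $B_Y$, and let $1<\gamma\le2$. Throughout, a *multifunction* $F$ from $X$ into $Y$ has a nonempty compact value at each point and is bounded on bounded sets. A *map* is a single-valued multifunction. We call $F$ *compact* if it sends bounded sets to relatively compact sets. No continuity is required of a selection.

Let $C\subset X$ be convex and let $S\subset Y$ be closed, bounded and convex, with $0\in S$. Consider the inclusions

$$\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+\min(\alpha,1-\alpha)\|x-x'\|^\gamma S \tag{2.1}$$

for $x,x'\in C$ and $0<\alpha<1$, and

$$\tfrac12F(x+h)+\tfrac12F(x-h)\subset F(x)+\|h\|^\gamma S\quad\text{for } x\pm h\in C. \tag{2.2}$$

Following [13] and [1], $F$ is *$\gamma$-paraconvex* on $C$ if (2.1) holds with a ball $S$, and *compactly $\gamma$-paraconvex* on $C$ if it holds with a compact $S$. We denote by $\mathcal P_\gamma=\mathcal P_\gamma(X,Y)$ and $\mathcal K_\gamma=\mathcal K_\gamma(X,Y)$ the classes of multifunctions having these properties on every ball, with $S$ depending on the ball.

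Clearly (2.1) implies (2.2) with $2^{\gamma-1}S$ in place of $S$. Taking $h=0$ in (2.2) shows that the values are convex. The next two lemmas are variants of known facts (see [13]).

LEMMA 2.1. *If $F(C)$ is bounded and* (2.2) *holds, then* (2.1) *holds with $\kappa S$ in place of $S$, where $\kappa$ depends only on $\gamma$.*

*Proof.* Fix $x,x'\in C$ and $y^*\in Y^*$. Put $b=\|x-x'\|^\gamma\sup y^*(S)$ and

$$\sigma(\alpha)=\max y^*(F(\alpha x+(1-\alpha)x')),\qquad d(\alpha)=\alpha\sigma(1)+(1-\alpha)\sigma(0)-\sigma(\alpha).$$

By (2.2), $d(\alpha)\le\frac12d(2\alpha)+\alpha^\gamma b$ for $\alpha\le\frac12$, and a symmetric inequality holds for $\alpha\ge\frac12$. Since $d$ is bounded, $\sup d\le2b$. Dividing by $\alpha$ and doubling the argument until it exceeds $\frac12$, we get

$$d(\alpha)/\alpha\le\Big(4+\sum_{i\ge1}2^{-i(\gamma-1)}\Big)b=:\kappa b.$$

By symmetry $d(\alpha)\le\kappa b\min(\alpha,1-\alpha)$, and the separation theorem gives the result. ∎

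LEMMA 2.2. *Every $F\in\mathcal P_\gamma$ is Lipschitz on bounded sets for the Hausdorff distance.*

*Proof.* Suppose that on $(R+1)B_X$ the values lie in $MB_Y$ and (2.1) holds with $S=cB_Y$. Let $x,x'\in RB_X$ with $0<t=\|x-x'\|\le1$. Then $x=\alpha x''+(1-\alpha)x'$, where $x''=x+(x-x')/t$ and $\alpha=t/(1+t)$. Hence $F(x')\subset F(x)+t(2M+2^\gamma c)B_Y$. For larger $t$, subdivide the segment. ∎

PROPOSITION 2.1. *Let $1<\beta<\gamma\le2$. Then:*

(i) *Every compact $F\in\mathcal P_\gamma$ belongs to $\mathcal K_\beta$.*

(ii) *$\mathcal P_\gamma(X,Y)\subset\mathcal K_\beta(X,Y)$ if and only if $X$ or $Y$ is finite-dimensional.*

(iii) *All maps in $\mathcal P_\gamma(X,Y)$ belong to $\mathcal K_\beta(X,Y)$ if and only if all of them are compact.*

*Proof.* (i) Fix a ball $C$. For $x\pm h\in C$, $h\ne0$ and $y_\pm\in F(x\pm h)$, choose $y\in F(x)$ such that $e=\frac12(y_++y_-)-y$ has norm at most $c\|h\|^\gamma$. These vectors $e$ lie in one compact set $K$. For every $\delta>0$, the vectors $e/\|h\|^\beta$ lie in $c\delta^{\gamma-\beta}B_Y\cup[0,\delta^{-\beta}]K$. So they form a totally bounded set. Take for $S$ the closed convex hull of this set and $0$, and apply Lemma 2.1.

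(ii) If $X$ or $Y$ is finite-dimensional, then every $F\in\mathcal P_\gamma$ is compact (use Lemma 2.2 in the first case), and (i) applies. Otherwise take $1$-separated sequences $(x_n)\subset B_X$ and $(y_n)\subset B_Y$. Put $\theta(t)=\max(1-4t,0)^2$, $\varphi_n(x)=\theta(\|x-x_n\|)$ and

$$F(x)=\Big\{\sum_n t_ny_n:0\le t_n\le\varphi_n(x)\Big\}.$$

At each point at most one $\varphi_n$ is nonzero. Since $\theta$ is nonincreasing, $\theta'$ is $32$-Lipschitz and the norm is convex,

$$\tfrac12\varphi_n(x+h)+\tfrac12\varphi_n(x-h)\le\varphi_n(x)+16\|h\|^2.$$

Thus (2.2) holds with exponent $2$ and $S=32B_Y$, so $F\in\mathcal P_2\subset\mathcal P_\gamma$. If $\|h\|=\frac14$, then $y_n\in F(x_n)$, $F(x_n+h)=\{0\}$ and $0\in F(x_n+2h)$. Any set $S$ satisfying (2.1) on $2B_X$ with exponent $\beta$ therefore contains all the vectors $2^\beta y_n$. Hence $F\notin\mathcal K_\beta$.

(iii) One implication is (i). For the other we may assume $X\neq\{0\}$. Take $e\in X$ and $t\in X^*$ with $t(e)=1$, and write $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. We have

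$$\Delta_h(tf)(x)=t(x)\Delta_hf(x)+t(h)(f(x+h)-f(x-h)).$$

By Lemmas 2.1 and 2.2, if $f$ is a map in $\mathcal P_\gamma$, then so are $tf$ and $t^2f$. By assumption all three belong to $\mathcal K_\beta$, so their images under $\Delta_e$ are compact maps. Now $f$ is compact because

$$2f=\Delta_e(t^2f)-2t\,\Delta_e(tf)+(t^2-1)\Delta_ef.\qquad∎$$

*Remark* 2.1. One cannot take $\beta=\gamma$ in (i) when $Y$ is infinite-dimensional, even for $X=\mathbb R$. Let $(y_n)$ be as above and let $\chi$ be smooth, with support in $]1,2[$ and $\chi(3/2)=1$. The map $f(t)=\sum_{n\ge1}2^{-n\gamma}\chi(2^nt)y_n$ has a $(\gamma-1)$-Hölder derivative, but (2.1) forces $-2y_n\in S$ for all $n$.

DEFINITION 2.1. We denote by $J(X,Y)$ the set of $\gamma\in\,]1,2]$ for which the equivalent conditions of Proposition 2.1(iii) hold.

The classes $\mathcal P_\gamma$ decrease as $\gamma$ increases. Hence $J(X,Y)$ is a *final interval* of $]1,2]$: it is empty or has the form $]\gamma_0,2]$ or $[\gamma_0,2]$. It is empty whenever there is a noncompact bounded linear operator from $X$ into $Y$.

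**3. Compact selections.** In this section $X=c_0$ and $B=B_{c_0}$. We write $\operatorname{dist}(A,C)=\inf\{\|y-y'\|:y\in A,\ y'\in C\}$. About the Radon–Nikodým property we use two facts: it passes to closed subspaces, and in a space which has it every uniformly bounded martingale converges in norm almost surely (see [3] and [6]).

DEFINITION 3.1. The space $Y$ has *property $(L_\gamma)$* if every weakly null sequence $(y_i)\subset Y$ which is not norm null satisfies

$$\sup\frac{(\log|A|)^{\gamma-1}}{|A|}\Big\|\sum_{i\in A}\varepsilon_iy_i\Big\|=\infty,$$

where the supremum is over all finite $A\subset\mathbb N$ with $|A|\ge2$ and all signs $\varepsilon_i$.

In the next three lemmas, $F$ satisfies, for some constants $M$ and $c$ and all $x,h\in c_0$,

$$F(x)\subset MB_Y,\qquad \tfrac12F(x+h)+\tfrac12F(x-h)\subset F(x)+c\|h\|^\gamma B_Y. \tag{3.1}$$

For an even integer $k\ge2$, a *$k$-walk* is a random variable $w=k^{-1}(\xi_1+\dots+\xi_{2k})$, where the $\xi_l$ are independent symmetric signs. Its values are the numbers $2l/k$ with $|l|\le k$. They include $\pm1$, and each has probability at least $4^{-k}$. Its variance is $2/k$. Put

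$$\eta(k)=2c\,6^\gamma k^{1-\gamma}.$$

LEMMA 3.1. *Let $u_1,\dots,u_N\in6B$ have disjoint supports and let $w_1,\dots,w_N$ be independent $k$-walks. If $\psi(x)\in F(x)+\tau B_Y$ for all $x$, then for all $x$,*

$$\mathbb E\,\psi\Big(x+\sum_iw_iu_i\Big)\in F(x)+(\tau+\eta(k))B_Y.$$

*Proof.* The vector $\sum_i w_iu_i$ is a sum of $2k$ independent, symmetric, finitely valued random vectors of norm at most $6/k$. If $h$ is one of them, then (3.1) and the convexity of $F(x)$ give

$$\mathbb E\psi(x+h)=\tfrac12\mathbb E(\psi(x+h)+\psi(x-h))\in F(x)+(\tau+c(6/k)^\gamma)B_Y.$$

Apply this $2k$ times. ∎

LEMMA 3.2. *Let $Y$ be separable and $\varepsilon>0$. Suppose that no compact convex set $C$ satisfies $\operatorname{dist}(F(x),C)\le2\varepsilon$ for all $x\in2B$. Then there are $a\in c_0$, disjointly supported $v_i\in6B$ and a weak$^*$ null sequence of norm one functionals $y_i^*$ such that*

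$$y_i^*(y)>\varepsilon\quad\text{for all } i \text{ and all } y\in F(a+v_i). \tag{3.2}$$

*Proof.* Let $(E_n)$ be increasing finite-dimensional subspaces with dense union in $Y$. The hypothesis, applied to $C=E_n\cap(M+2\varepsilon)B_Y$, gives $x_n\in2B$ such that $F(x_n)$ misses $E_n+2\varepsilon B_Y$. By separation there is a norm one functional $y_n^*$, vanishing on $E_n$, such that

$$g_n(x_n)>2\varepsilon,\quad\text{where } g_n(x)=\min y_n^*(F(x)).$$

The sequence $(y_n^*)$ is weak$^*$ null. The $g_n$ are bounded by $M$, and by Lemmas 2.1 and 2.2 they are uniformly Lipschitz on bounded sets. We may assume that $(x_n)$ converges coordinatewise to some $z\in\ell_\infty$.

We claim that there is $a\in c_0$ with the following property: for every $m$ there are $n>m$ and $v\in6B$, supported in $]m,\infty[$, with $g_n(a+v)>\varepsilon$. By continuity $v$ can then be taken finitely supported, and the lemma follows by an inductive choice.

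Suppose the claim is false, and for each $a$ let $m(a)$ be a value of $m$ for which the property fails. Choose $k$ and then $N$ such that

$$\eta(k)<\varepsilon/3,\qquad M(1-4^{-k})^N<\varepsilon/3.$$

Define $0=m_0<m_1<\dots<m_N$ and $u_1,\dots,u_N$ inductively as follows. Take $m_i\ge m(a)$ for each of the finitely many vectors

$$a=\sum_{l<i}(1+\omega_l)u_l, \tag{3.3}$$

where the $\omega_l$ are values of a $k$-walk. Then let $u_i$ be the restriction of $z$ to $]m_{i-1},m_i]$.

Let $x_n'$ be obtained from $x_n$ by replacing its first $m_N$ coordinates by those of $z$, so that $\|x_n'-x_n\|\to0$. Let $w_1,\dots,w_N$ be independent $k$-walks. If $w_i=-1$ for some $i$, then $x_n'+\sum_lw_lu_l=a+v$, where $a$ is of the form (3.3) and $v\in6B$ is supported in $]m_i,\infty[$. For $n>m_N$, the value of $g_n$ at this point is at most $\varepsilon$. Lemma 3.1, applied to a selection minimizing $y_n^*$, now yields

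$$g_n(x_n')\le\mathbb E\,g_n\Big(x_n'+\sum_lw_lu_l\Big)+\eta(k)\le\varepsilon+M(1-4^{-k})^N+\eta(k)<\tfrac53\varepsilon.$$

For large $n$ this contradicts $g_n(x_n)>2\varepsilon$. ∎

LEMMA 3.3. *Let $a\in c_0$ and let $v_i\in6B$, $i\ge1$, have disjoint supports. There are $y_0\in F(a)$, $y_i\in F(a+v_i)$ and a constant $C_0$ such that, whenever $|A|=N\ge2$ and $\varepsilon_i=\pm1$,*

$$\Big\|\sum_{i\in A}\varepsilon_i(y_i-y_0)\Big\|\le C_0N(\log N)^{1-\gamma}. \tag{3.4}$$

*Proof.* Fix $n$. For bounded $\psi:c_0\to Y$ and $1\le j\le n$ put

$$P_j\psi(x)=\mathbb E\,\psi\Big(x+\sum_{i\le n}w_iv_i\Big),$$

where the $w_i$ are independent $2^j$-walks. The $P_j$ are commuting contractions for the supremum norm. Starting from any selection $\phi_0$ of $F$, Lemma 3.1 gives selections $\phi_1,\dots,\phi_n$ with $\|\phi_j-P_j\phi_{j-1}\|_\infty\le\eta(2^j)$.

Fix $j$, and put $k=2^j$ and $\psi=P_n\cdots P_{j+1}\phi_{j-1}$. Then $\|\psi\|_\infty\le M$ and

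$$\|\phi_n-P_j\psi\|_\infty\le\sum_{l\ge j}\eta(2^l)\le C_1k^{1-\gamma}, \tag{3.5}$$

where $C_1$ depends only on $c$ and $\gamma$.

For a value $\omega$ of a $k$-walk $w$, put $\rho(\omega)=\mathbb P(w=\omega-1)/\mathbb P(w=\omega)$. Then $0\le\rho\le4^k$ and $\mathbb E\rho(w)=1-p$, where $p=\mathbb P(w>1)\le2/k$ by Chebyshev's inequality. Let $Z=\psi(a+\sum_{l\le n}w_lv_l)$. Then $P_j\psi(a)=\mathbb EZ$, and shifting the $i$th variable gives

$$\|P_j\psi(a+v_i)-\mathbb E[\rho(w_i)Z]\|\le Mp\quad\text{for } i\le n.$$

Thus $P_j\psi(a+v_i)-P_j\psi(a)$ is within $2Mp$ of $\mathbb E[\rho_iZ]$, where $\rho_i=\rho(w_i)-1+p$. The $\rho_i$ are independent and centred, with variance at most $4^k$. By the Cauchy–Schwarz inequality and (3.5), for $A\subset\{1,\dots,n\}$ with $|A|=N$,

$$\Big\|\sum_{i\in A}\varepsilon_i(\phi_n(a+v_i)-\phi_n(a))\Big\|\le N\Big(2C_1k^{1-\gamma}+\frac{4M}{k}\Big)+M2^k\sqrt N.$$

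If $N\ge256$, choose $j$ so that $\frac18\log_2N<k\le\frac14\log_2N$. The right side is then at most $C_0N(\log N)^{1-\gamma}$, with $C_0$ independent of $n$ and $N$. For smaller $N$ use the trivial bound $2MN$.

Finally, the sets $F(a)$ and $F(a+v_i)$ are compact. So along a subsequence of the $n$'s, the vectors $\phi_n(a)$ and $\phi_n(a+v_i)$, $i\ge1$, all converge. Their limits satisfy (3.4). ∎

THEOREM 3.1 (Compact selections). *Let $1<\gamma\le2$, and suppose that $Y$ has property $(L_\gamma)$ or the Radon–Nikodým property. Then every $F\in\mathcal P_\gamma(c_0,Y)$ has a compact selection. In particular, $\gamma\in J(c_0,Y)$.*

*Proof.* By Lemma 2.2 the set $F(c_0)$ is separable, so we may assume that $Y$ is separable.

*First step.* We show that if $F$ satisfies (3.1) and $\varepsilon>0$, then some compact convex set $C$ satisfies $\operatorname{dist}(F(x),C)\le2\varepsilon$ for all $x\in2B$. Suppose not, and take $a$, $v_i$, $y_i^*$ from Lemma 3.2.

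*First case: $Y$ has $(L_\gamma)$.* Take $y_0,y_i$ from Lemma 3.3. By (3.4), the averages of every subsequence of $(y_i-y_0)$ tend to zero, so this sequence is weakly null. By (3.2), $\liminf y_i^*(y_i-y_0)\ge\varepsilon$, so it is not norm null. Thus (3.4) contradicts $(L_\gamma)$.

*Second case: $Y$ has the Radon–Nikodým property.* Choose even integers $k_j$ with $\sum_j\eta(k_j)\le\varepsilon/2$. Let $q_j$ be the probability that a $k_j$-walk equals $1$. Split $\mathbb N$ into consecutive intervals $I_j$ with $1\le q_j|I_j|\le2$. Let $(w_i)$ be independent, with $w_i$ a $k_j$-walk for $i\in I_j$. Put

$$V_j=a+\sum_{i\le\max I_j}w_iv_i,$$

and let $\mathcal F_j$ be the finite $\sigma$-algebra generated by the $w_i$ in this sum. Fix a selection $\phi$ of $F$ and put $Z_{j,n}=\mathbb E[\phi(V_n)\mid\mathcal F_j]$ for $n\ge j$.

Lemma 3.1, applied to one interval at a time, gives

$$Z_{l,n}\in F(V_l)+\tau_lB_Y,\qquad \tau_l=\sum_{j>l}\eta(k_j)\to0.$$

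Let $K_l$ be the convex hull of the finitely many possible sets $F(V_l)$. It is compact. For $j\le l\le n$, the variable $Z_{j,n}=\mathbb E[Z_{l,n}\mid\mathcal F_j]$ has values in $K_l+\tau_lB_Y$. Hence, for fixed $j$, the values of all the $Z_{j,n}$ form a totally bounded set. Along a subsequence of the $n$'s we therefore have $Z_{j,n}\to Z_j$ in norm for every $j$.

The sequence $(Z_j)$ is a martingale bounded by $M$, so it converges almost surely. Since $(y_i^*)$ is bounded and weak$^*$ null,

$$D_j:=\max_{i\in I_j}|y_i^*(Z_j)|\to0$$

almost surely, and hence in $L_2$.

On the other hand, let $i\in I_j$ and $A_i=\{w_i=1\}$. Lemma 3.1, applied to the remaining walks, gives

$$\mathbb E[\phi(V_n)\mid A_i]\in F(a+v_i)+\tfrac\varepsilon2B_Y\quad\text{for } n\ge j.$$

By (3.2) and passage to the limit, $\mathbb E[y_i^*(Z_j)\mathbf 1_{A_i}]\ge q_j\varepsilon/2$. The variable $\sum_{i\in I_j}\mathbf 1_{A_i}$ has second moment at most $6$. Summing over $i\in I_j$ we obtain

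$$\varepsilon/2\le\mathbb E\Big[D_j\sum_{i\in I_j}\mathbf 1_{A_i}\Big]\le(6\,\mathbb ED_j^2)^{1/2}\to0,$$

a contradiction.

*Second step.* Let $F\in\mathcal P_\gamma(c_0,Y)$ and $R\in\mathbb N$. Put $\Sigma(x)=(R\sin x_n)_n$, so that $\Sigma(2B)=\Sigma(c_0)=RB$. The map $\Sigma$ is $R$-Lipschitz, and the midpoint of $\Sigma(x\pm h)$ is within $R\min(\|h\|^2,2)$ of $\Sigma(x)$. By Lemma 2.2, $G_0=F\circ\Sigma$ satisfies (3.1).

We construct a decreasing sequence of multifunctions $G_j$. Each will satisfy (3.1), with its own constant $c$, and $G_j(x)$ will depend only on $\Sigma(x)$. Given $G_{j-1}$, put $\delta=1/j$. The first step gives a compact convex $C_j$ with $\operatorname{dist}(G_{j-1}(x),C_j)\le\delta$ for $x\in2B$, and hence for all $x$. Set

$$G_j(x)=G_{j-1}(x)\cap(C_j+2\delta B_Y).$$

To check (3.1), let $y\in\frac12G_j(x+h)+\frac12G_j(x-h)$ and $\tau=c\|h\|^\gamma$, where $c$ is the constant of $G_{j-1}$. Choose $y',y''\in G_{j-1}(x)$ with $\|y'-y\|\le\tau$ and $\operatorname{dist}(y'',C_j)\le\delta$, and put $\lambda=\tau/(\delta+\tau)$. The distance from $(1-\lambda)y'+\lambda y''$ to $C_j$ is at most

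$$(1-\lambda)(2\delta+\tau)+\lambda\delta=2\delta.$$

So this point belongs to $G_j(x)$. It is within $(1+2M/\delta)\tau$ of $y$, as required.

The set $K_R=\bigcap_j(C_j+\frac2jB_Y)$ is compact and contains the nonempty set $\bigcap_jG_j(x)$ for every $x$. Hence $K_R$ meets $F(x)$ for all $x\in RB$. Choose $f(x)\in F(x)\cap K_R$, where $R$ is the least positive integer with $\|x\|\le R$. Then $f$ is a compact selection. ∎

*Remark* 3.1. By Proposition 2.1, $F$ itself need not be compact. Some restriction on the values is also necessary: the inverse of a quotient map from $\ell_1$ onto $c_0$ has a closed convex graph and no compact selection.

**4. The critical exponent.** Fix $1<\gamma\le2$. We construct a space $Y_\gamma$ which receives a noncompact $\gamma$-paraconvex map from $c_0$ and in which (3.4) is almost reversed.

Let $Q=\{x\in c_0:0\le x_n\le1\text{ for all }n\}$. Consider real functions $g$ on $Q$ which depend on finitely many coordinates and are of class $C^3$ in them. Call $g$ *$\delta$-flat* if, for every $n$, we have $\partial g/\partial x_n=0$ wherever $x_n\le\delta$. Let $\mathcal D$ be the algebra of those $g$ which are $\delta$-flat for some $\delta>0$. Put

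$$\|g\|_m=\max_{0\le i\le m}\sup_{x\in Q}\|D^ig(x)\|,\qquad [g]=\|g\|_1^{2-\gamma}\|g\|_2^{\gamma-1},$$

where the derivatives are normed as multilinear forms on $c_0$. The quantity $[g]$ is absolutely homogeneous, and $\|g\|_1\le[g]\le\|g\|_2$.

For $k\ge1$ let $r_k=2^{2^k}$ and $\delta_k=2^{-k}$. Let $\mathcal A_k$ be the set of $\delta_k$-flat functions $g$ which depend on at most $r_k$ coordinates and satisfy

$$[g]\le1,\qquad\|g\|_3\le r_k.$$

These sets increase with $k$, and their union is absorbing in $\mathcal D$. For $x\in Q$ let $\widehat x$ be the functional $g\mapsto g(x)$ on $\mathcal D$.

DEFINITION 4.1. The space $Y_\gamma$ is the completion of the linear span of $\{\widehat x:x\in Q\}$ under the norm

$$\|\mu\|=\sum_{k\ge1}k^{-2}p_k(\mu),\qquad p_k(\mu)=\sup_{g\in\mathcal A_k}|\mu(g)|. \tag{4.1}$$

Since $\|\widehat x-\widehat{x'}\|\le2\|x-x'\|$, the space $Y_\gamma$ is separable. It is isometric to a subspace of the $\ell_1$-sum of the spaces $\ell_\infty(\mathcal A_k)$. In particular, (4.1) remains valid on $Y_\gamma$, and

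$$|\mu(g)|\le k^2\|\mu\|\quad\text{for } \mu\in Y_\gamma,\ g\in\mathcal A_k. \tag{4.2}$$

We shall use twice the following gliding hump fact. In an $\ell_1$-sum of Banach spaces, a weakly null sequence which is not norm null has a component which is not norm null. Indeed, otherwise it would have a subsequence equivalent to the unit vector basis of $\ell_1$.

LEMMA 4.1. *Let $\Theta(x)=(\sin^2x_n)_n$ and $T(x)=\widehat{\Theta(x)}$. Then $T:c_0\to Y_\gamma$ is bounded and $\gamma$-paraconvex on $c_0$. It is not compact, and it belongs to no class $\mathcal K_\beta$.*

*Proof.* For $g\in\bigcup_k\mathcal A_k$, the first and second derivatives of $g\circ\Theta$ are bounded by $\|g\|_1$ and $3\|g\|_2$. Hence

$$|\Delta_h(g\circ\Theta)(x)|\le\min(2\|g\|_1\|h\|,\,3\|g\|_2\|h\|^2)\le3[g]\,\|h\|^\gamma.$$

Thus $\|\Delta_hT(x)\|\le6\|h\|^\gamma$. Also $\|T(x)\|\le2$, so Lemma 2.1 applies.

Let $\chi$ be a smooth function which vanishes on $[0,\frac12]$, satisfies $\chi(1)>0$, and has $C^3$ norm at most $1$. The functions $x\mapsto\chi(x_n)$ belong to $\mathcal A_1$. If $(e_n)$ is the unit vector basis of $c_0$, it follows that the vectors $T(\frac\pi2e_n)$ are $\chi(1)$-separated. Since $T$ is even, $T(x)-T(0)=\frac12\Delta_xT(0)$. So (2.2) cannot hold on $2B$ with a compact $S$, whatever the exponent. ∎

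LEMMA 4.2. *Every weakly null sequence in $Y_\gamma$ which is not norm null has a subsequence $(y_j)$ such that, for some $b_0>0$ and all large $N$,*

$$\max_{\varepsilon_j=\pm1}\Big\|\sum_{j\le N}\varepsilon_jy_j\Big\|\ge\frac{b_0N}{(\log N)^{\gamma-1}(\log\log N)^2}. \tag{4.3}$$

*In particular, $Y_\gamma$ has $(L_{\gamma'})$ whenever $\gamma<\gamma'\le2$.*

*Proof.* By an absolutely summable perturbation, it suffices to treat a sequence $(\mu_j)$ in which each $\mu_j$ is a linear combination of evaluations at the points of a finite set $Q_j\subset Q$. We pass to subsequences without changing notation.

*First step: localization.* By the gliding hump fact, there are $k$, $b>0$ and $g_j\in\mathcal A_k$ with $\mu_j(g_j)\ge2b$. Let $g_j$ depend on the set $s_j$ of coordinates, where $|s_j|\le r_k$. We may assume that $s_j=s\cup t_j$, where $s$ is fixed, $t_j\cap s=\emptyset$ and $\min t_j\to\infty$ (with $\min\emptyset=\infty$).

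Let $g_j^0$ be obtained from $g_j$ by setting the coordinates in $t_j$ equal to zero. These are $\delta_k$-flat functions of the coordinates in $s$, and $\|g_j^0\|_3\le r_k$. By the Arzelà–Ascoli theorem we may assume that they form a Cauchy sequence for $\|\cdot\|_2$.

Let $l>k$ and $\tau=2r_k/r_l$. For all large $i$ and $j$ we have $\tau^{-1}(g_j^0-g_i^0)\in\mathcal A_l$. Fix such an $i$. Since $\mu_j(g_i^0)\to0$ as $j\to\infty$, (4.2) gives

$$\limsup_j|\mu_j(g_j^0)|\le 2r_k\,l^2r_l^{-1}\sup_j\|\mu_j\|.$$

Letting $l\to\infty$, we obtain $\mu_j(g_j^0)\to0$.

We may therefore assume that the $\delta_k$-flat functions $h_j=g_j-g_j^0$ satisfy $\mu_j(h_j)\ge b$. We have $\|h_j\|_3\le2r_k$, and the flatness of $g_j$ gives

$$h_j(x)=0\quad\text{if } x_n\le\delta_k\text{ for all } n\in t_j. \tag{4.4}$$

In particular $t_j\ne\emptyset$. Since each $Q_j$ is a finite subset of $c_0$, we may finally assume that

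$$x_n\le\delta_{k+1}\quad\text{whenever } x\in Q_j,\ n\in t_i,\ i>j. \tag{4.5}$$

*Second step: making the functions disjoint.* Fix smooth functions $\chi$ and $\Psi$ with values in $[0,1]$. We require $\chi=0$ on $[0,\delta_{k+1}]$ and $\chi=1$ on $[\delta_k,1]$, and also $\Psi=1$ on $]-\infty,\frac12]$ and $\Psi=0$ on $[1,\infty[$. Let $N\ge3$ and $\lambda=2\log(Nr_k)$. Put $\psi_N=1$, and for $j<N$ put

$$U_j=\bigcup_{j<i\le N}t_i,\qquad\psi_j(x)=\Psi\Big(\lambda^{-1}\log\sum_{n\in U_j}e^{\lambda\chi(x_n)}\Big).$$

These functions are $\delta_{k+1}$-flat. The argument of $\Psi$ lies between $\max_{n\in U_j}\chi(x_n)$ and this maximum plus $\frac12$. Thus (4.5) gives

$$\psi_j=1\quad\text{on } Q_j. \tag{4.6}$$

By (4.4), if $h_i(x)\ne0$ for some $i\le N$, then $\psi_j(x)=0$ for all $j<i$. So at each point at most one of the functions $h_j\psi_j$, $j\le N$, is nonzero.

The first three derivatives of $z\mapsto\lambda^{-1}\log\sum_n e^{\lambda z_n}$ are $1$, $\lambda$ and $\lambda^2$ times the mean, the covariance and the third central moment for the probabilities proportional to $e^{\lambda z_n}$. With respect to the supremum norm they are bounded by $1$, $\lambda$ and $8\lambda^2$. The chain rule and the Leibniz rule give

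$$\|h_j\psi_j\|_m\le C(\log N)^{m-1},\qquad m=1,2,3,$$

with $C$ independent of $j$ and $N$.

For signs $\varepsilon=(\varepsilon_j)$ put $G_\varepsilon=\sum_{j\le N}\varepsilon_jh_j\psi_j$. The points near which all but at most one term vanish identically are dense. By continuity of the derivatives,

$$\|G_\varepsilon\|_m\le C(\log N)^{m-1}\quad(m=1,2,3),\qquad [G_\varepsilon]\le C(\log N)^{\gamma-1}.$$

*Third step: the estimate.* Let $l$ be the least integer with $r_l\ge Nr_k$. Then $l>k$ and $l=O(\log\log N)$. The function $G_\varepsilon$ is $\delta_{k+1}$-flat and depends on at most $Nr_k$ coordinates. Since $(\log N)^2\le r_l$, we have

$$C^{-1}(\log N)^{1-\gamma}G_\varepsilon\in\mathcal A_l.$$

By (4.6), the average of $(\sum_{j\le N}\varepsilon_j\mu_j)(G_\varepsilon)$ over all signs equals

$$\sum_{j\le N}\mu_j(h_j\psi_j)=\sum_{j\le N}\mu_j(h_j)\ge bN.$$

By (4.2), some choice of signs therefore satisfies

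$$\Big\|\sum_{j\le N}\varepsilon_j\mu_j\Big\|\ge\frac{bN}{Cl^2(\log N)^{\gamma-1}}.$$

This proves (4.3). ∎

We can now prove the main result.

THEOREM 4.1 (Prescribed critical exponent). *Let $J$ be any final interval of $]1,2]$. There is a separable Banach space $Y$ such that for every $\gamma\in\,]1,2]$ the following are equivalent:*

(i) *$\gamma\in J$.*

(ii) *Every map in $\mathcal P_\gamma(c_0,Y)$ is compactly $\beta$-paraconvex on bounded sets for all $\beta\in\,]1,\gamma[$.*

(iii) *Every map in $\mathcal P_\gamma(c_0,Y)$ is compact.*

(iv) *Every multifunction in $\mathcal P_\gamma(c_0,Y)$ has a compact selection.*

*Moreover, if $\gamma\notin J$, then some bounded map into $Y$ which is $\gamma$-paraconvex on all of $c_0$ belongs to no class $\mathcal K_\beta$.*

*Proof.* Conditions (ii) and (iii) are equivalent by Proposition 2.1, and (iv) implies (iii). If $J=\,]1,2]$, take $Y=\ell_2$ and apply Theorem 3.1.

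Otherwise choose a sequence $(\gamma_i)$ in $]1,2]\setminus J$ such that each element of this set is at most some $\gamma_i$. Let $Y$ be the $\ell_1$-sum of the spaces $Y_{\gamma_i}$.

Suppose $\gamma\in J$. Then $\gamma>\gamma_i$ for all $i$, so each $Y_{\gamma_i}$ has $(L_\gamma)$ by Lemma 4.2. By the gliding hump fact, $Y$ has $(L_\gamma)$. Theorem 3.1 gives (iv).

Suppose $\gamma\notin J$, and take $i$ with $\gamma\le\gamma_i$. The map $T:c_0\to Y_{\gamma_i}\subset Y$ of Lemma 4.1 is bounded and $\gamma_i$-paraconvex. It therefore satisfies (2.2) on $c_0$ with exponent $\gamma$ and a ball $S$. By Lemma 2.1 it is $\gamma$-paraconvex on $c_0$. It is not compact and belongs to no $\mathcal K_\beta$, so (iii) fails and the last assertion holds. ∎

COROLLARY 4.1. *A subset of $]1,2]$ equals $J(X,Y)$ for some Banach spaces $X$ and $Y$ if and only if it is a final interval.*

The result can also be stated in the setting of [5].

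COROLLARY 4.2. *Let $0<\alpha<1$ and let $U$ be the open unit ball of $c_0$. If $\alpha<\alpha'\le1$, then every map from $U$ into $Y_{1+\alpha}$ with $\alpha'$-Hölder Fréchet derivative has relatively compact range. Some map from $U$ into $Y_{1+\alpha}$ with $\alpha$-Hölder Fréchet derivative does not.*

*Proof.* Let $f$ have an $\alpha'$-Hölder derivative. For $0<r<1$, the map $x\mapsto f((r\sin x_n)_n)$ belongs to $\mathcal P_{1+\alpha'}$. By Lemma 4.2 and Theorem 3.1, $f(rB)$ is relatively compact. Since $f$ is Lipschitz, so is $f(U)$.

Now let $T$ be the map of Lemma 4.1 for $\gamma=1+\alpha$. The bounds in the proof of that lemma show that $D(g\circ\Theta)$ is $\alpha$-Hölder with constant $3$ for every $g\in\bigcup_k\mathcal A_k$. By (4.1), the quotients $t^{-1}(T(x+th)-T(x))$ are Cauchy as $t\to0$. Their limit acts on $g$ as $D(g\circ\Theta)(x)h$. By (4.1) again, it is bounded and linear in $h$, and $\alpha$-Hölder in $x$ for the operator norm. Thus $x\mapsto T(2x)$ is the required map. ∎

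*Remark* 4.1. Apply Lemma 3.3 to $T$ with $a=0$ and $v_i=\frac\pi2e_i$. Lemma 4.2 then shows that the exponent $1-\gamma$ in (3.4) cannot be lowered, even for single-valued maps.
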